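# Clique Facets of the Three-Index Assignment Polytope: an Exact Stability Theorem and a 9/5 Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-index assignment problem asks for a best partition of three disjoint $n$-sets into triplets. Balas and Saltzman divided the cliques of its intersection graph into three classes, two of which give facets. We ask how accurately these cliques measure the distance of a fractional solution $x$ from the integer hull. Our measure is the least total weight $\gamma(x)$ of a nonnegative combination of matchings equal to $x$. It is known that $\gamma(x)\le 2$ on the linear programming relaxation.

We show that for the farthest points of the relaxation the cliques give the exact answer: if $\gamma(x)>79/40$, then $\gamma(x)$ equals the largest weight of a clique of the third class. We also show that $\gamma(x)\le 115/64<9/5$ whenever $x$ satisfies all clique inequalities. For maximization with nonnegative weights, we find in polynomial time an assignment worth at least $5/9$ of the bound given by these inequalities. The best possible constants are not determined; they are at least $3/2$ and $7/5$, respectively.

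## 1. Introduction

Let $I,J,K$ be disjoint $n$-sets, $n\ge2$. We call them the *parts*, their elements *indices*, and the members of $S=I\times J\times K$ *triplets*. Let $A$ be the incidence matrix of indices versus triplets. The *(axial) three-index assignment problem*, AP3, is

$$\max\{cx : Ax=\mathbf 1,\ x\in\{0,1\}^S\}.$$

We assume throughout that $c\ge0$. A *matching* is a set of disjoint triplets. Every matching extends to a solution of AP3, so we may maximize over matchings. The corresponding linear relaxation is $P=\{x\ge0: Ax\le\mathbf 1\}$. We write $x(X)=\sum_{e\in X}x_e$, $\chi^X$ for the incidence vector of $X$, and $a^+=\max\{a,0\}$.

A family is *intersecting* if its members pairwise meet. A *line* is the set of all triplets containing two given indices from different parts. By Theorem 2.7 of Balas and Saltzman [1], the maximal intersecting families of triplets, or *cliques*, are the following.

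- *Class 1:* the set $S^r$ of triplets containing an index $r$.
- *Class 2:* the union $C(s)$ of the three lines through a triplet $s$.
- *Class 3:* for disjoint triplets $s=(i,j,k)$ and $t=(i',j',k')$, the set
$$C(s,t)=\{(i,j,k),\ (i,j',k'),\ (i',j,k'),\ (i',j',k)\}.$$
Any of its four members can play the role of $s$.

Let $Q$ be the set of $x\ge0$ with $x(C)\le1$ for all cliques $C$. For $x\ge0$, let $\Delta(x)$, $\omega_3(x)$ and $\omega(x)$ be the maximum of $x(C)$ over the cliques of class 1, of class 3, and of all classes, respectively. Define

$$\gamma(x)=\min\Big\{\sum_M\lambda_M:\ x=\sum_M\lambda_M\chi^M,\ \lambda\ge0\Big\},$$

where $M$ ranges over matchings. This is the fractional chromatic index of $x$, or the least factor by which the convex hull of the matchings must be dilated to contain $x$. It is convex and positively homogeneous. Its maximum over $P$ or $Q$ is the integrality gap of that relaxation.

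It is known that $\omega(x)\le\gamma(x)\le2\Delta(x)$. The upper bound goes back to Füredi [9]; for arbitrary weights see Füredi, Kahn and Seymour [10] and Chan and Lau [3]. It is attained by placing $1/2$ on each member of a clique of class 3. Haxell and Narins [11] proved a stability result for unweighted $r$-regular instances: nearly extremal ones consist mostly of such cliques, with an error term that grows with $r$.

For $k$-uniform hypergraphs, the clique inequalities reduce the gap to at most $(k+1)/2$ [3]; see also [7, 14]. For $k=3$ this is again 2, and we know of no better published bound for $Q$. Local search achieves smaller ratios [15, 16], down to $3/2+\varepsilon$, but these are measured against the integer optimum and do not bound the gap of $Q$. Stronger relaxations than $Q$ are studied in [17].

In this paper we ask how much of $\gamma(x)$ is accounted for by the cliques. Section 2 derives inequalities for locally optimal matchings. In Section 3 we prove that every $x\ge0$ satisfies

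$$\gamma(x)\le\max\{\omega_3(x),\ \tfrac{79}{40}\Delta(x)\}.$$

Thus near Füredi's bound a single clique of four triplets determines $\gamma(x)$, with no error term and no regularity assumption. Section 4 examines the vertices of $Q$. In Section 5 we deduce that

$$\gamma(x)\le\tfrac{115}{64}\,\omega(x)$$

for every $x\ge0$, and we give the rounding algorithm.

Several ideas are borrowed. Our starting point is the exchange argument behind Fajtlowicz's bound [8] and the fractional version of Reed's conjecture [13, §21.3]; see [6, 12] for local forms. Local search with altered weights, and the use of squares, come from Berman [2]. Averaging over an optimal decomposition is used for integrality gaps in [4]. The shrinking in Section 3 is modeled on Edmonds' treatment of blossoms [5].

## 2. Exchange Inequalities

In this section $E$ is any finite family of nonempty sets with at most three elements each, repetitions allowed. Matchings and $\gamma$ are defined as before. Let $N[e]$ consist of the members meeting $e$, including $e$ itself.

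For weights $u\ge0$, call a matching $M$ *$u$-stable* if $u(M)$ cannot be increased by inserting one member, or two disjoint members, and deleting the members of $M$ that they meet. For such $M$ put

$$d_e=u(M\cap N[e])-u_e\ge0 .$$

We use the functions

$$\theta(b,d)=2(b-d)^++(b-2d)^+,\qquad \kappa(a,b)=\min\{\tfrac a2+3b,\ a+2b,\ 2a+b,\ 4a\}.$$

**Lemma 2.1.** *Let $y\ge0$ have weight at most 1 on every intersecting subfamily of $E$. If $M$ is $u$-stable and $f\in M$, then*
$$\sum_{e\in N[f]}y_e\,\theta(u_f,d_e)\le3u_f .$$

*Proof.* If $e,e'\in N[f]$ are disjoint, stability gives
$$u_e+u_{e'}\le u(M\cap N[e])+u(M\cap N[e'])-u_f,$$
that is, $d_e+d_{e'}\ge u_f$. For $0<t<u_f/2$ let
$$X=\{e\in N[f]:d_e\le t\},\qquad Y=\{e\in N[f]:d_e<u_f-t\}.$$
Then $X\subseteq Y$, and every member of $X$ meets every member of $Y$.

List the elements of $f$ as $v_1,v_2,v_3$, repeating some if necessary. Each family $X\cup\{e\in Y:v_i\in e\}$ is intersecting. Adding the three resulting inequalities gives $2y(X)+y(Y)\le3$.

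Now integrate over $t$. A member $e$ lies in $X$ on an interval of length $(u_f/2-d_e)^+$, and in $Y$ on one of length $(u_f-d_e)^+-(u_f/2-d_e)^+$. Its total coefficient is $\theta(u_f,d_e)/2$, and the right side integrates to $3u_f/2$. ∥

**Lemma 2.2.** *Let $a,b_1,\dots,b_m\ge0$, with $m\le3$ and $d=\sum_i b_i-a\ge0$. Then*

$$2a^2\le\sum_i\Big[a^2-\tfrac19(a^2-b_i^2)^++\tfrac13b_i\theta(b_i,d)\Big],\tag{2.1}$$

$$6a\le\sum_i\big[\kappa(a,b_i)+\theta(b_i,d)\big].\tag{2.2}$$

*Proof.* The case $a=0$ is trivial. By scaling let $a=1$, and let $b_1\ge\dots\ge b_m$.

Consider (2.1). If $m=3$, each term is at least $8/9$. If $m=1$, then $b_1\ge1$ and $b_1\theta(b_1,d)=b_1(2+(2-b_1)^+)\ge3$. If $m=2$, we may assume $b_2<1$. The subtracted terms then total at most $\frac29(1-b_2)(1+b_2)$, while $\frac13b_1\theta(b_1,d)\ge\frac23b_1(1-b_2)$. This suffices, since $1+b_2\le b_1+2b_2\le3b_1$.

For (2.2), call $b_i$ *small* if $b_i<1/2$ and *large* otherwise. Let $r$ be the sum of the small numbers. For a small number, $\kappa(1,b_i)=\frac12+3b_i\ge4b_i$.

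*Three large numbers.* Each has $\kappa(1,b_i)\ge2$.

*Two large numbers.* Here
$$\kappa(1,b_1)+\theta(b_2,d)\ge1+2\min\{b_1,1\}+2(1-r-b_1)^+\ge3-2r.$$
The same holds with $b_1,b_2$ interchanged. The small number, if present, contributes at least $4r$.

*One large number $b$.* Here $\theta(b,d)\ge2(1-r)+(2-b-2r)^+$.

- If $b\ge1$, its term is at least $6-4r$, and the others total at least $4r$.
- If $b<1$ and $m=2$, its term is at least $5+b-4r$. The other term is at least $4r+(r-d)=4r+1-b$.
- If $b<1$ and $m=3$, the values of $\kappa$ total $2+2b+3r$, and those of $\theta$ total at least $2(1-r)+(r-2d)$. The sum is at least $4+2(b+r-d)=6$.

*No large number.* Then $m=3$, and the sum is at least $4r+2(r-3d)=6$. ∥

The first of these inequalities gives a criterion for bounding $\gamma$.

**Proposition 2.3.** *Let $x,\rho$ be positive vectors on $E$ such that $y_e=x_e/\rho_e$ defines a vector of weight at most 1 on every intersecting subfamily. Let $\delta_{ef}\in[0,1/9]$ be given for distinct intersecting $e,f$. If*

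$$\rho_e+x(N[e])-\sum_f x_f\delta_{ef}+\rho_e\sum_g y_g\delta_{ge}\le2\Gamma\qquad\text{for all }e\in E,\tag{2.3}$$

*then $\gamma(x)\le\Gamma$.*

*Proof.* Take an optimal decomposition $x=\sum\lambda_M\chi^M$. Subsets of matchings are matchings, so the equations defining $\gamma$ may be relaxed to covering inequalities. By duality there is a nonzero $u\ge0$ for which every $M$ with $\lambda_M>0$ has maximum weight, and hence is $u$-stable.

Fix such an $M$. Apply (2.1) with $a=u_e$ and with the weights of $M\cap N[e]$ as the $b_i$. Multiply by $y_e$, sum over $e$, and use Lemma 2.1 to obtain

$$2\sum_e y_eu_e^2\le\sum_{f\in M}\Big[u_f^2+\sum_{e\in N[f]}y_e\big(u_e^2-\delta_{ef}(u_e^2-u_f^2)\big)\Big],$$

where $\delta_{ff}=0$. Multiply by $\lambda_M$ and sum over $M$. The left side becomes $2\gamma(x)\sum y_eu_e^2$. On the right, the coefficient of $y_eu_e^2$ is the left side of (2.3). Since $\sum y_eu_e^2>0$, the result follows. ∥

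## 3. Points Far from the Integer Hull

We return to triplets, and begin with two observations that are also used in Section 4.

For $x\in P$, let $z_e$ be the total weight of the triplets sharing exactly two indices with $e$. Adding the three constraints at $e$ gives

$$x(N[e])\le3-2x_e-z_e.\tag{3.1}$$

Similarly $x(C(s))\le3/2$, since each member of $C(s)$ contains at least two indices of $s$.

Next, let $x$ be a vertex, with support $E$, of a polytope defined by nonnegativity and upper bounds on weights of cliques. The incidence vectors of the tight cliques, restricted to $E$, span $\mathbb R^E$. Choose a basis $\mathcal B$ among them. A nonzero term in its determinant gives a bijection $e\mapsto B_e$ from $E$ to $\mathcal B$ with $e\in B_e$. We say that $e$ *owns* $B_e$.

**Theorem 3.1.** *Every $x\ge0$ satisfies $\gamma(x)\le\max\{\omega_3(x),\frac{79}{40}\Delta(x)\}$. In particular, if $x\in P$ and $\gamma(x)>79/40$, then $\gamma(x)=\omega_3(x)$.*

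By homogeneity and convexity, it suffices to show that $\gamma(x)\le\Gamma$ whenever $\Gamma\ge79/40$ and $x$ is a vertex of
$$P(\Gamma)=\{x\in P:\omega_3(x)\le\Gamma\}.$$
Fix such a vertex, with support $E$. We shall shrink its heaviest cliques, decompose what remains, and then restore the cliques.

Call a clique $C$ of class 3 *heavy* if $x(C)>15/8$. It has two indices in each part, and the triplets outside $C$ through these two indices weigh at most $2-x(C)<1/8$ in total. Each member of $C$ weighs more than $3/8$, because the other three lie in a clique of class 2.

It follows that distinct heavy cliques have no common index. Indeed, a member of a heavy clique $C'$ through an index of $C$ must belong to $C$. The other members of $C'$ meet it, so they too belong to $C$.

Let $E'$ consist of the triplets of $E$ that belong to no heavy clique. For each heavy $C$ introduce two *special* elements $\sigma_C,\sigma'_C$. Form the *image* $\bar e$ of $e\in E'$ by applying these rules for each heavy $C$:

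- replace any index of $C$ in $I\cup J$ by $\sigma_C$;
- replace any index of $C$ in $K$ by $\sigma'_C$;
- if both the $I$-index and the $J$-index of $e$ are indices of $C$, also add $\sigma'_C$.

Indices that belong to no heavy clique are *ordinary*. Each image has at most three elements, and triplets with disjoint images are disjoint. The images through any special element weigh less than $1/4$ in total.

Call $e\in E'$ *inner* if all its indices are ordinary. Let $D_e$ be the total weight of the members of $E'$ whose images meet $\bar e$. Put $r_e=(\frac1{16}-x_e)^+$ for inner $e$ and $r_e=0$ otherwise, and define

$$\rho_e=\tfrac{63}{16}-D_e+r_e,\qquad y_e=x_e/\rho_e .$$

For inner $e$, (3.1) gives $\rho_e\ge1+x_e+z_e$ and $\rho_e\ge\frac{15}{16}+2x_e$. For any other $e$ we have $D_e\le9/4$ and $x_e<1/8$, so $\rho_e\ge\frac32\ge\frac{15}{16}+2x_e$. In all cases $1\le\rho_e\le4$.

**Lemma 3.2.** *If the images of the members of $F\subseteq E'$ pairwise meet, then $y(F)\le1$.*

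*Proof.* The images through one special element have $y$-weight at most $\frac14\cdot\frac23=\frac16$.

Call a subset of $E'$ a *bundle* if its members lie on one line, or if their images have two elements in common. If a bundle has $x$-weight $\ell$, then $\rho_e\ge1+\ell$ for each member $e$. To see this, suppose first that the two common indices or elements are ordinary. Then $x_e+z_e\ge\ell$ for inner $e$, and $D_e\le2-\ell+\frac14$ for the others. Otherwise all the images share a special element, so $\ell<1/4$ and $\rho_e\ge3/2$.

The $y$-weight of a bundle is therefore at most

$$\frac{\ell}{1+\ell}\le\min\Big\{\frac12,\ \frac{1+4\ell}{9}\Big\}.\tag{3.2}$$

Call a union of two bundles a *fork* if all its images have a common element. Taking the two bundles to be disjoint, we see from (3.2) that a fork has $y$-weight at most $2/3$.

Suppose first that the triplets of $F$ themselves pairwise meet, so that $F$ lies in a clique. For class 1 we have $y(F)\le x(F)\le1$. For class 2, split $F$ into three bundles of total $x$-weight at most $3/2$ and apply (3.2). For class 3, the clique is not heavy unless $F$ is empty. Concavity of the increasing function $\xi/(\frac{15}{16}+2\xi)$ then gives
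$$y(F)\le4\cdot\frac{15/32}{15/8}=1.$$

Now let $g,h\in F$ be disjoint triplets. Their images have only special elements in common.

*Case 1: one image, say $\bar g$, has at most one ordinary element.* If it has none, $y(F)\le3/6$. Otherwise let $v$ be its ordinary element. An image in $F$ that avoids the special elements of $\bar g$ contains $v$, together with one of the at most two elements of $\bar h\setminus\bar g$. These members form a fork. Hence $y(F)\le\frac26+\frac23=1$.

*Case 2: $\bar g=\{\sigma,g_1,g_2\}$ and $\bar h=\{\sigma,h_1,h_2\}$, with $g_1,g_2,h_1,h_2$ ordinary.* We may assume that $g_1,h_1$ lie in the same part. Let $F'$ consist of the members of $F$ whose images avoid $\sigma$. Each of these images meets both $\{g_1,g_2\}$ and $\{h_1,h_2\}$, and none contains both $g_1$ and $h_1$. If they all contain $g_2$, or all contain $h_2$, then $F'$ is a fork and $y(F)\le5/6$.

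Otherwise, take one image avoiding $g_2$ and one avoiding $h_2$. Since they meet, they must be $\{g_1,h_2,v\}$ and $\{h_1,g_2,v\}$ for some further element $v$. The same $v$ serves for all such choices. The remaining members of $F'$ contain both $g_2$ and $h_2$, and form a bundle.

If this bundle is empty, $F'$ is a fork. If not, $g_1,g_2,h_2$ lie in three different parts. As $v$ shares an image with each of them, $v$ is special. Thus $y(F)\le\frac26+\frac12<1$. ∥

**Lemma 3.3.** *The restriction of $x$ to $E'$ can be written as $\sum\lambda_M\chi^M$, with $\lambda\ge0$ and $\sum\lambda_M=\Gamma$, where the members of each $M$ have disjoint images.*

*Proof.* We apply Proposition 2.3 to the family of images. Tight cliques of class 3 are heavy, so each inner $e$ owns a tight clique $B_e$ of class 1. Its index is ordinary, so $B_e\cap E\subseteq E'$.

When $r_e>0$, put $\delta_{ef}=r_e/(1-x_e)\le1/16$ for the other members $f$ of $B_e\cap E$. Let all remaining $\delta_{ef}$ be zero. Then $\sum_f x_f\delta_{ef}=r_e$.

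For a given $e$, at most three numbers $\delta_{ge}$ are nonzero, one for each index of $e$. Each satisfies
$$y_g\delta_{ge}\le\frac{x_g(1/16-x_g)}{1-x_g}\le\frac1{1024}\cdot\frac{16}{15}=\frac1{960}.$$
The left side of (2.3) is therefore at most $\frac{63}{16}+\frac{12}{960}=\frac{79}{20}\le2\Gamma$. Any unused weight is given to the empty matching. ∥

*Proof of Theorem 3.1.* Take the decomposition of Lemma 3.3 and a heavy clique $C=C(s,t)$. By the definition of the images, each $M$ uses at most one index of $C$ in each part. If it uses three, they belong to a single triplet of $M$, which is not a member of $C$.

Say that $M$ *blocks* a triplet if it uses one of its indices. Suppose $M$ blocks all three members of $C\setminus\{s\}$. If it used no index of $t$, it would use all three indices of $s$. If it used exactly one index of $t$, it would also use the index of $s$ in the same part. Both are impossible, so $M$ uses at least two indices of $t$. It then uses no index of $s$, since otherwise the three indices used would form a member of $C$.

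For nonempty $U\subseteq C$, let $\beta(U)$ be the total weight $\lambda_M$ of the matchings that block all of $U$. We claim that $x(U)+\beta(U)\le\Gamma$.

- If $|U|=4$, then $\beta(U)=0$ by the preceding paragraph, and $x(C)\le\Gamma$.
- If $|U|=3$, we may take $U=C\setminus\{s\}$. The constraints at the three indices of $t$ give $2x(U)+2\beta(U)\le3$.
- If $|U|\le2$, then $x(U)\le1$ and $\beta(U)\le3/8$.

These are Hall's conditions for the transportation problem in which $M$ has supply $\lambda_M$, each $e\in C$ has demand $x_e$, and $M$ may serve the triplets it does not block. We can therefore split the weights $\lambda_M$ and add at most one member of $C$ to each resulting matching, so that every $e\in C$ receives weight $x_e$.

Heavy cliques have no common indices, so this can be done for each in turn. The result is a decomposition of $x$ of total weight $\Gamma$. ∥

**Corollary 3.4.** *For $79/40\le\Gamma\le2$, the integrality gap of $P(\Gamma)$ is exactly $\Gamma$. Also, a vector $x\ge0$ with $\Delta(x)\le40/79$ is a convex combination of matchings if and only if it satisfies the clique inequalities of class 3.*

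*Proof.* The gap is attained by placing $\Gamma/4$ on each member of one clique of class 3. The rest follows from Theorem 3.1. ∥

The constant in Theorem 3.1 cannot be lowered below $3/2$. For $n=3$, place $1/4$ on each of the six members of $C(s)\setminus\{s\}$. Then $\Delta=1$, $\omega_3\le1$ and $\gamma=3/2$.

## 4. The Vertices of $Q$

Let $x$ be a vertex of $Q$, with support $E$. Choose the basis $\mathcal B$ greedily: take as many independent tight cliques of class 1 as possible, then extend with class 2, and finally with class 3.

**Proposition 4.1.** *No line is contained in two members of $\mathcal B$ of class 2. A triplet lies in at most three members of $\mathcal B$ of class 1, three of class 2, and two of class 3.*

*Proof.* Suppose that the sum of the incidence vectors of $m$ distinct members of $\mathcal B$, all of one class, is bounded coordinatewise by the sum for $m$ cliques of a lower class. Evaluating at $x$ shows that the latter cliques are tight and that the two sums agree on $E$. This contradicts the choice of $\mathcal B$. We use this observation three times.

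First, for $k\ne k'$,
$$\chi^{C((i,j,k))}+\chi^{C((i,j,k'))}\le\chi^{S^i}+\chi^{S^j}.$$
By symmetry this proves the first assertion. A triplet lies on three lines, which gives the bound for class 2.

Second, suppose two cliques of class 3 share two triplets, say $(i,j,k)$ and $(i,j',k')$. Their other members have the form $(i',j,k')$, $(i',j',k)$, with a different $i'$ for each clique. The sum of their incidence vectors is thus at most $\chi^{C((i,j,k'))}+\chi^{C((i,j',k))}$. Hence two members of $\mathcal B$ of class 3 share at most one triplet.

Third, three such members through $e$ would have no other triplet in common pairwise. The sum of their incidence vectors would then be at most $\sum_{r\in e}\chi^{S^r}$. ∥

**Corollary 4.2.** *A vertex of $Q$ has at most $8n$ nonzero components.*

*Proof.* We have $|E|=|\mathcal B|=\sum_{C\in\mathcal B}x(C)\le8x(S)\le8n$. ∥

By (3.1), a triplet with a large component has a neighborhood of weight well below 3. The next theorem spreads this saving over the whole support. Put
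$$\psi(\delta)=\max\{\delta,\ 2\delta-\tfrac13\}.$$

**Theorem 4.3.** *There are numbers $\delta_{ef}\in[0,5/6]$, for distinct intersecting $e,f\in E$, such that*

$$x(N[e])-\sum_f x_f\delta_{ef}+\sum_g x_g\psi(\delta_{ge})\le\tfrac{83}{32}\qquad\text{for all }e\in E.\tag{4.1}$$

*Proof.* Let $p(\xi)=(\xi-\frac18)^+$ and $q(\xi)=p(\xi)^2/\xi$. For $C\in\mathcal B$ and $f\in C\cap E$ define

$$\pi(C,f)=\begin{cases}1/32&\text{in class 1},\\ \frac14q(x_f)+x(L)-x_f&\text{in class 2},\\ \frac58q(x_f)&\text{in class 3},\end{cases}$$

where $L$ is a chosen line of $C$ through $f$. Proposition 4.1 gives

$$\sum_{C\in\mathcal B:\,f\in C}\pi(C,f)\le\tfrac3{32}+2q(x_f)+z_f.\tag{4.2}$$

Fix $e$, and write $\xi=x_e$ and $C=B_e$. We set $\delta_{ef}=0$ for $f\notin C$, and choose the other values so that

$$\xi\,\psi(\delta_{ef})\le\pi(C,f),\tag{4.3}$$

$$\sum_f x_f\delta_{ef}+\pi(C,e)\ge\tfrac12-2\xi+2q(\xi).\tag{4.4}$$

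Once this is done for every $e$, the last sum in (4.1) is at most $\frac3{32}+2q(\xi)+z_e-\pi(C,e)$, by (4.2) and (4.3). With (3.1) and (4.4), this bounds the left side of (4.1) by $3-\frac12+\frac3{32}=\frac{83}{32}$.

Note that the right side of (4.4) equals $\frac12-2\xi$ for $\xi\le\frac18$, and $1/(32\xi)$ for $\xi\ge\frac18$.

*Class 1.* Use one value $\delta$ for all other members of $C$. If $\xi\ge1/8$, take $\delta=1/(32\xi)\le1/4$. Both conditions then hold with equality.

If $\xi<1/8$, take $\delta=(\frac{15}{32}-2\xi)/(1-\xi)<\frac12$, so that (4.4) holds with equality. Condition (4.3) amounts to $(\xi-\frac18)^2\ge0$ and $352\xi^2-61\xi+3\ge0$. The second quadratic has negative discriminant.

*Classes 2 and 3.* We divide part of $C$ into *groups*. In class 3 the groups are the three other triplets taken singly, of total weight $1-\xi$. In class 2, with $C=C(s)$, let $L$ be the line used in $\pi(C,e)$ and put $\zeta=x(L)-\xi$. The groups are the other two lines with $s$ removed, of total weight $1-\xi-\zeta$.

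For a group of weight $w$ define $t$ by the following table.

| | $\xi\le1/8$ | $\xi>1/8$ |
|---|---|---|
| class 2 | $\frac23(w-\frac18-\xi)^+$ | $(w-\frac5{24})^+/(12\xi)$ |
| class 3 | $\frac45(w-\frac18-\frac\xi2)^+$ | $(w-\frac3{16})^+/(8\xi)$ |

If $t>0$, put $\delta_{ef}=\delta=t/w$ on the group. All other values are zero. In class 2 we have $\delta\le2/3$. In class 3 we have $\delta\le7/10$ in the first column and $\delta\le13/16$ in the second.

Let $\alpha=1/4$ in class 2 and $\alpha=5/8$ in class 3. We claim that for $t>0$, with $p=p(w)$,

$$\xi w\,\psi(\delta)\le\alpha p^2.\tag{4.5}$$

Suppose $\xi\le1/8$. In class 2, $p=\frac32t+\xi$, so $p^2\ge6t\xi$, while $\psi(\delta)\le\frac32\delta$. In class 3, $p=\frac54t+\frac12\xi$, so $p^2\ge\frac52t\xi$, while $\psi(\delta)\le\frac{25}{16}\delta$. In both cases (4.5) follows.

Suppose $\xi>1/8$. The left side of (4.5) is at most $\max\{\xi t,\,2\xi t-w/24\}$. In classes 2 and 3 this equals, respectively,

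$$\max\Big\{\frac p{12}-\frac1{144},\ \frac p8-\frac{11}{576}\Big\},\qquad\max\Big\{\frac p8-\frac1{128},\ \frac{5p}{24}-\frac1{48}\Big\}.$$

Each expression has the form $ap-b$ with $a^2\le4\alpha b$, and so is at most $\alpha p^2$. This proves (4.5).

Thus $\xi\psi(\delta)\le\alpha q(w)$, which is (4.3) in class 3. In class 2, (4.3) follows because $0\le q'\le1$, so that $q(w)\le q(x_f)+w-x_f$ for each member $f$ of the group.

It remains to check (4.4). The sum $\sum_f x_f\delta_{ef}$ is the sum of $t$ over the groups. For $\xi\le1/8$ it is at least $\frac12-2\xi-\frac23\zeta$ in class 2, where $\pi(C,e)=\zeta$, and at least $\frac12-2\xi$ in class 3.

For $\xi>1/8$, now write $p=p(\xi)$ and multiply the left side of (4.4) by $\xi$. In class 2 the result is at least
$$\tfrac1{12}\big(\tfrac{11}{24}-p-\zeta\big)+\tfrac14p^2+\xi\zeta\ \ge\ \tfrac1{32}+\tfrac14\big(p-\tfrac16\big)^2 .$$
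In class 3 it is at least
$$\tfrac18\big(\tfrac5{16}-p\big)+\tfrac12p^2=\tfrac1{32}+\tfrac12\big(p-\tfrac18\big)^2 .$$
Both are at least $1/32$, as required. ∥

## 5. Rounding a Vertex of $Q$

We keep the vertex $x$ and its support $E$, and restrict all vectors and neighborhoods to $E$. The rounding is a local search with auxiliary weights $u$ in place of $c$. For $0<\varepsilon\le1$ and $u\ge0$ define

$$T_f(u)=(3+\varepsilon)u_f+\sum_{e\in N[f]}x_e\,\kappa(u_e,u_f).$$

This function is nondecreasing in every component of $u$.

**Lemma 5.1.** *If $M\subseteq E$ is $u$-stable, then*

$$\sum_{f\in M}T_f(u)\ge6\,ux.\tag{5.1}$$

*Furthermore,*

$$\sum_{f\in E}x_fT_f(u)\le\big(\tfrac{345}{32}+\varepsilon\big)\,ux.\tag{5.2}$$

*Proof.* Apply (2.2) to $u_e$ and the weights of $M\cap N[e]$. Multiplying by $x_e$, summing, and using Lemma 2.1 with $y=x$ gives (5.1).

For (5.2), observe that for $0\le\delta\le5/6$,
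$$\kappa(a,b)+\kappa(b,a)\le3(a+b)-3\big(\delta a-\psi(\delta)b\big).$$
At $\delta=0,\frac13,\frac56$ the right side is $3a+3b$, $2a+4b$ and $\frac a2+7b$. Each of these bounds follows from the definition of $\kappa$, and the other values of $\delta$ follow by linear interpolation.

For distinct intersecting $e,f$ with $u_e\ge u_f$, apply this with $a=u_e$, $b=u_f$ and $\delta=\delta_{ef}$. Since $\delta_{fe}u_f-\psi(\delta_{fe})u_e\le0$, we obtain
$$\kappa(u_e,u_f)+\kappa(u_f,u_e)\le3u_e\big(1-\delta_{ef}+\psi(\delta_{fe})\big)+3u_f\big(1-\delta_{fe}+\psi(\delta_{ef})\big).$$
Also $\kappa(u_e,u_e)=3u_e$. Summing with weights $x_ex_f$ and using (4.1) gives
$$\sum_f\sum_{e\in N[f]}x_ex_f\,\kappa(u_e,u_f)\le\tfrac{249}{32}\,ux .$$
Adding $(3+\varepsilon)ux$ gives (5.2). ∥

**Lemma 5.2.** *There is a vector $u^*$ with $0\le u^*\le c$ and $T(u^*)\ge c$, such that $T_f(u^*)=c_f$ whenever $u^*_f>0$. It is the fixed point of*
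$$\Phi(u)=\Big(u-\tfrac1{13}\big(T(u)-c\big)\Big)^+,$$
*which is a contraction with factor $1-\varepsilon/13$ in the norm $\|u\|=\sum_e x_e|u_e|$.*

*Proof.* For fixed $a$, the function $b\mapsto\kappa(b,a)-\kappa(a,b)$ has slopes $1$, $0$ and $\frac12$ on the ranges $b\le a/2$, $a/2\le b\le2a$ and $b\ge2a$. In particular its slope is at most 1.

Increase one component $u_f$ by $t$. For $e\in N[f]\setminus\{f\}$, let $a_e$ and $b_e$ be the resulting increases of $\kappa(u_e,u_f)$ and $\kappa(u_f,u_e)$. Then $b_e-a_e\le t$. Moreover, $T_f$ increases by at most $(3+\varepsilon+9)t\le13t$, so the $f$-component of $u-T(u)/13$ does not decrease. The change in $u-T(u)/13$ therefore has norm

$$x_f\Big[t-\tfrac1{13}(3+\varepsilon+3x_f)t+\tfrac1{13}\sum_{e\in N[f]\setminus\{f\}}x_e(b_e-a_e)\Big]\le x_f\,t\,\Big(1-\frac{\varepsilon}{13}\Big).$$

Changing one component at a time proves the contraction property, since taking positive parts does not increase distances. The conditions on $T(u^*)$ restate $\Phi(u^*)=u^*$. They imply $u^*\le c$, because $T_f(u^*)\ge u^*_f$. ∥

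**Theorem 5.3.** *The integrality gap of $Q$ is at most $115/64$. Equivalently, $\gamma(x)\le\frac{115}{64}\omega(x)$ for every $x\ge0$.*

*Proof.* Given $c\ge0$, let $x$ be an optimal vertex of $Q$. Let $M$ be a matching of maximum $u^*$-weight all of whose members have positive $u^*$-weight. By Lemmas 5.1 and 5.2,
$$c(M)=\sum_{f\in M}T_f(u^*)\ge6u^*x\ge\frac{6\,cx}{345/32+\varepsilon}.$$
Letting $\varepsilon\to0$ proves the first assertion. The second follows by linear programming duality and scaling. ∥

**Theorem 5.4.** *For rational $c\ge0$, one can find in polynomial time a solution of AP3 of weight at least $\frac59\max\{cx:x\in Q\}$.*

*Proof.* Take $\varepsilon=1/100$ and proceed as follows.

1. Find an optimal vertex $x$ of $Q$. We may assume $cx>0$. Put $\eta=cx/(120000\,n)$.
2. Iterate $\Phi$ from $0$ to obtain $u'$ within $\eta/2$ of $u^*$ in every component. Round each $(u'_e-\eta/2)^+$ down to a multiple $u_e$ of $\eta$. Then $u^*_e-2\eta\le u_e\le u^*_e$.
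3. Starting from $M=\emptyset$, make exchanges that increase $u(M)$ by inserting one or two triplets of positive $u$-weight, until none remains.
4. Extend $M$ to a solution of AP3.

The polytope $Q$ has $O(n^6)$ constraints, so Step 1 is polynomial. After $k$ iterations in Step 2, the error in any component is at most $(1-1/1300)^k\,cx/\min_{e\in E}x_e$. The vertex $x$ has polynomial encoding length, so polynomially many iterations suffice. Each iteration multiplies a common denominator by a fixed integer of polynomial length. In Step 3 each exchange gains at least $\eta$, while $u(M)\le c(M)\le cx$, so there are $O(n)$ exchanges.

After Step 3 the matching $M$ is $u$-stable, and $u^*_f>0$ for every $f\in M$. Since $x(S)\le n$,
$$c(M)=\sum_{f\in M}T_f(u^*)\ge\sum_{f\in M}T_f(u)\ge6ux\ge6u^*x-12\eta n\ge\Big(\frac6{10.79125}-10^{-4}\Big)cx>\frac59\,cx .$$
∥

Imposing the equations $Ax=\mathbf 1$ on $Q$ can only lower the linear programming bound, so both guarantees hold for that formulation too. The following limit also applies to both formulations.

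**Proposition 5.5.** *For $n=7$ there is an $x\in Q$ with $Ax=\mathbf 1$ and $\gamma(x)\ge7/5$.*

*Proof.* We use a well-known triangle-free cubic graph with independence ratio $5/14$ (see [8]). Its nodes are $a_i,b_i$ and its edges are $a_ia_{i+1}$, $a_ib_i$, $b_ib_{i+2}$, with subscripts modulo 7.

An independent set has at most three $a$-nodes and at most three $b$-nodes. If it has three $a$-nodes, they are $a_0,a_2,a_4$ up to rotation, and its $b$-nodes lie on the path $b_6b_1b_3b_5$. Hence it has at most five nodes.

The even cycles $a_1a_2b_2b_4b_6b_1$ and $a_3a_4a_5a_6a_0b_0b_5b_3$ partition the nodes, so the edges split into three perfect matchings. Take these as $I,J,K$. Each node defines the triplet of its three edges. Place $1/2$ on each of these 14 triplets.

Then $Ax=\mathbf 1$, and $x\in Q$ because the graph has no triangle. The total weight is 7, while a matching contains at most five of the 14 triplets. ∥

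The least valid constant in Theorem 3.1 thus lies in $[3/2,\,79/40]$, and that in Theorem 5.3 lies in $[7/5,\,115/64]$. We have not determined either one.
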